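# What Repeated Measurements Are Worth: An Equivalence Theorem for Many Mismeasured Gaussian Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the statistical cost of observing $p$ controls only through $K\ge2$ noisy measurements, for all decision problems with bounded loss at once. Given $q$ exactly measured variables, such as a treatment and an outcome, the controls are Gaussian with a linear mean and a constant covariance. The errors are independent Gaussian vectors whose covariance matrices are unknown apart from given lower bounds on reliability. No sparsity is assumed. If $p+q=o(n)$, then under the least favorable error covariances $n$ measured units are equivalent to discounted error-free data: the information on the mean of the controls is multiplied by $\lambda+o(1)$, and the sample size for their covariance by $r+o(1)$. Both constants are explicit. For two measurements with reliabilities $\rho_1$ and $\rho_2$, $r=2\rho_1\rho_2/(1+\rho_1\rho_2)$. The equivalence holds in total variation, runs in both directions and takes polynomially many arithmetic operations. It fails when $p$ is proportional to $n$. The main tool is a two-way conversion between Gaussian matrices and Wishart matrices with covariance near the identity, which loses a vanishing fraction of the sample whenever the dimension is $o(n)$.

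## 1. Introduction

A researcher who adjusts for many controls can choose among least squares, the Lasso, double machine learning (DML) and many other methods. Their guarantees assume that the controls are recorded accurately. For noisy controls the methods have been repaired one at a time: the Lasso by Loh and Wainwright (2012) and Datta and Zou (2017), and confidence bands by Belloni, Chernozhukov and Kaul (2017). Kim and Song (2026) repair DML using $K\ge2$ repeated measurements, and find that the first stages need the same rates as without measurement error. This paper asks for the general law behind such findings. How much error-free data are $n$ repeatedly measured units worth, when the analysis is not specified in advance?

The usual repair starts from an unbiased Gram matrix. Let $W_{ik}=X_i+\nu_{ik}$ be measurements of the controls $X_i\in\mathbb R^p$ with independent centered errors. For weights $J_{kh}$ that sum to one and vanish when $k=h$,

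$$
\mathbb E\Big[\sum_{k,h}J_{kh}W_{ik}W_{ih}'\Big]=\mathbb E[X_iX_i']. \tag{1}
$$

This identity is enough to center a moment condition. It is not enough for an arbitrary procedure, because the sample version of (1) does not have the law of an error-free Gram matrix and can even be indefinite. To reuse every error-free procedure together with its guarantee, one must reproduce the joint law of all $p(p+1)/2$ entries, without knowing the covariance of the controls or of the errors.

We show that in a Gaussian model this can be done whenever $p=o(n)$, and that it can be reversed. The simplest case has centered controls and two measurements, each with reliability at least $0.8$. From $n$ measured units one can then manufacture $(r-o(1))n$ error-free observations, where $r=32/41\approx0.78$. From $(r+o(1))n$ error-free observations one can manufacture $n$ measured units with admissible errors. In the worst case, measurement error therefore acts on every problem about the latent covariance as a loss of 22 percent of the sample. When a treatment and an outcome are observed as well, a second constant $\lambda$, here $8/9$, governs the information on their association with the controls.

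There are three contributions. The first is this equivalence, for any fixed number of measurements of possibly unequal quality and with unknown nondiagonal error covariances (Theorem 5.1). It transfers procedures and minimax lower bounds for all parameter sets and bounded losses (Corollary 5.2). It also yields imputed controls that can be analyzed as if they were the true ones (Corollary 5.3). The second is the conversion between Wishart and Gaussian matrices on which the equivalence rests (Theorem 4.1). The third is that the range $p=o(n)$ cannot be enlarged to any proportional regime (Theorem 5.4).

**Related literature.** We compare experiments in the sense of Le Cam (1964). With $p$ fixed, $\lambda$ and $r$ are ratios of Fisher informations in the classical normal model with replicates (see Fuller, 1987). The issue here is whether these ratios still govern every problem when the number of parameters is almost $n^2$. Multiple imputation for measurement error (Cole, Chu and Greenland, 2006) draws the controls from a fitted model and then adjusts the standard errors, whereas our imputed sample needs no adjustment. Axelrod et al. (2024) study the related task of enlarging a sample in total variation.

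A Wishart matrix of dimension $d$ is itself close in total variation to a Gaussian matrix only when $d^3=o(n)$ (Jiang and Li, 2015; Bubeck et al., 2016). Chételat and Wells (2019) describe the transitions between that regime and $d\asymp n$. Brennan and Bresler (2019) give reductions from Gaussian to Wishart matrices with a sparse rank-one signal.

The closest work is that of Bresler and Harbuzova (2025), who also consider sparse rank-one signals. At matching signal strength, they convert Wishart to Gaussian matrices when $n\gg d^2$, and on part of the computational threshold when $n\gg d$. They obtain a two-way equivalence when $n\gg d^3$, and at one point with $n\asymp d$, and leave the intermediate range open. Theorem 4.1 gives both directions for all $n\gg d$. It allows any signal of small operator norm and preserves the signal-to-noise ratio up to a factor $1+o(1)$.

The proof uses several existing ideas. Removing Gaussian noise by adding imaginary noise is the device of Stefanski (1989). Lou, Bresler and Pananjady (2025) build conversions from a scalar Gaussian source by inverting the heat operator. We use the cumulant recursion of Nourdin and Peccati (2010) and the drift of Föllmer (1985). Expansions of matrix integrals with dimension-free bounds appear in Guionnet and Maurel-Segala (2006) and Rivasseau (2007). The new step is to combine these into an inversion on the logarithmic scale, controlled in operator norm, that gives a probability kernel.

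The framework is narrower than that of Kim and Song in two respects: the controls and errors are conditionally Gaussian, and there are fewer controls than observations. The constants in the proofs are conservative and the running time is a polynomial of high degree, so we do not propose the conversion as a practical estimator. Section 2 gives the model, Section 3 the benchmark, Section 4 the conversion and Section 5 the main results. Section 6 concludes. The proofs are in the appendices.

## 2. Model and Measurement System

**Notation.** Let $\mathbb S_d$ be the real symmetric $d\times d$ matrices, with inner product $\langle x,y\rangle=\operatorname{tr}(xy)/2$, Euclidean norm $|x|=\langle x,x\rangle^{1/2}$ and operator norm $\|x\|$. The letter $G$ denotes a standard Gaussian element of $\mathbb S_d$. Its entries have variance one off the diagonal and two on it. We write $\mathbf 1$ for the vector of $K$ ones and $\mathrm{TV}$ for total variation distance. Constants $c,C>0$ may change from line to line.

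A *conversion* is a randomized map that does not depend on the unknown parameters. Its *error* is the largest total variation distance between the law of its output and the target law. It runs in *polynomial time* if it uses $n^{O(1)}$ real arithmetic operations, square roots, comparisons and standard normal draws.

### 2.1 Latent controls

For $i=1,\dots,n$, let $T_i\in\mathbb R^q$ collect the exactly measured variables, and let $\mathbf T$ be the $n\times q$ matrix with rows $T_i'$. We condition on $\mathbf T$ and assume that it has full column rank. The case $q=0$ is allowed.

**Assumption 2.1 (Controls).** Given $\mathbf T$, the $X_i$ are independent $N(BT_i,\Psi)$ vectors, with $B\in\mathbb R^{p\times q}$ and $\Psi\succ0$ unknown.

The distribution of $T_i$ is unrestricted, as in the location model of Olkin and Tate (1961). With $T_i=(1,D_i,Y_i)'$, the assumption covers the linear model

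$$
Y_i=\mu_0+\theta_0D_i+X_i'\beta_0+U_i, \tag{2}
$$

with independent Gaussian $U_i$, in two leading cases. In the first, $(D_i,X_i)$ is jointly Gaussian. In the second, $D_i$ is binary and $X_i$ is Gaussian in each arm with a common covariance, so that the propensity score is logistic. The coefficient $\theta_0$ is a function of $(B,\Psi)$ and the law of $T_i$. With binary $Y_i$ and $D_i$, Assumption 2.1 implies a logistic regression of $Y_i$ on $(1,D_i,X_i)$.

### 2.2 Repeated measurements

Fix $K\ge2$ and known constants $\sigma_1^2,\dots,\sigma_K^2>0$.

**Assumption 2.2 (Measurements).** We observe $W_{ik}=X_i+\nu_{ik}$ for $k=1,\dots,K$. The errors $\nu_{ik}\sim N(0,\Sigma_{\nu,k})$ are independent of each other, of $\mathbf T$ and of the controls. The unknown covariances $\Sigma_\nu=(\Sigma_{\nu,1},\dots,\Sigma_{\nu,K})$ belong to

$$
\mathcal N(\Psi)=\{\Sigma_\nu:\ 0\preceq\Sigma_{\nu,k}\preceq\sigma_k^2\Psi\ \text{ for all }k\}.
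$$

Thus measurement $k$ records every linear combination of the controls with reliability at least $\rho_k=1/(1+\sigma_k^2)$, conditionally on $T_i$. Errors may be correlated across controls, and some controls may be measured exactly. The condition number of $\Psi$ is unrestricted. We write $P_{B,\Psi,\Sigma_\nu}$ for the law of the measurements.

Some restriction on the law of the controls is unavoidable. With normal errors and a nonparametric latent law, even a scalar distribution function can be estimated only at a logarithmic rate (Fan, 1991), so no constant discount could hold for all problems.

## 3. The Error-Free Benchmark

### 3.1 Discounted data

Error-free data reduce to the least-squares estimate of $B$ and $n-q$ independent residual vectors. The benchmark discounts these two parts separately.

**Definition 3.1 (Benchmark).** For $l>0$ and an integer $m$, let $Q^{l,m}_{B,\Psi}$ be the joint law of independent

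$$
\operatorname{vec}\widehat B\sim N\big(\operatorname{vec}B,\ (l\,\mathbf T'\mathbf T)^{-1}\otimes\Psi\big),\qquad E_1,\dots,E_m\sim N(0,\Psi).
$$

Observing $X_1,\dots,X_n$ is the case $(l,m)=(1,n-q)$. When $q=0$, the benchmark is an error-free sample of size $m$.

### 3.2 The two discount factors

The stacked measurements of a unit have conditional covariance

$$
\Gamma=\mathbf 1\mathbf 1'\otimes\Psi+\operatorname{diag}(\Sigma_{\nu,1},\dots,\Sigma_{\nu,K})\preceq A\otimes\Psi,\qquad A:=\mathbf 1\mathbf 1'+\operatorname{diag}(\sigma_1^2,\dots,\sigma_K^2). \tag{3}
$$

Define

$$
\lambda=\mathbf 1'A^{-1}\mathbf 1,\qquad \frac1r=\min\big\{\operatorname{tr}(JAJA):\ J\in\mathbb S_K,\ J_{kk}=0\text{ for all }k,\ \mathbf 1'J\mathbf 1=1\big\}. \tag{4}
$$

From now on $J$ denotes the minimizer. The factor $\lambda$ is the reliability of the best weighted average of the measurements. The factor $r$ is the efficiency of the best weights in (1) for a single control.

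**Lemma 3.2 (Optimal weights).** Every off-diagonal entry of $rAJA$ equals one, and $r\le\lambda^2<\lambda<1$. If $K=2$, then $r=2\rho_1\rho_2/(1+\rho_1\rho_2)$. If the $\sigma_k$ are equal, then

$$
r=\frac{\lambda^2}{1+(1-\lambda)^2/(K-1)}.
$$

With equal $\sigma_k$, the matrix $J$ weights all ordered pairs equally, as in the score of Kim and Song (2026). The matrix $rAJA$ gives the least favorable way for the error covariances to move with $\Psi$.

## 4. The Conversion Procedure

### 4.1 Wishart and Gaussian matrices

Linear operations such as (1) destroy the Wishart law but preserve Gaussian laws. We therefore pass to a Gaussian matrix, apply (1) there, and pass back.

**Theorem 4.1 (Two-way conversion).** Fix $\varepsilon\in(0,1/4)$ and $a>0$, and let $\delta=c\varepsilon^3$ for a small absolute constant $c$. For all sufficiently large $n$, all $d\le\delta n$ and $m=\lfloor(1-\varepsilon)n\rfloor$, there are polynomial-time conversions

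1. from $n$ independent $N(0,I+H)$ vectors to $H+G/\sqrt m$, and
2. from $H+G/\sqrt n$ to $m$ independent $N(0,I+H)$ vectors,

each with error at most $n^{-a}$ over $\{H\in\mathbb S_d:\|H\|\le\delta\}$.

The construction starts from the case in which source and target are both Gaussian. Put $b=m/n$. An observation $y$ with precision $n$ is then a weighted average $bx+(1-b)w$ of independent observations with precisions $m$ and $n-m$. We multiply the joint density of $(x,w)$ by a factor $e^{nu(x,w)}$ that does not involve the parameter. The average $y$ remains sufficient, so drawing $x$ given $y$ remains a conversion.

Requiring $x$ to have the target law gives a backward heat equation for $e^{nu}$. We solve it as a formal series for $u$ and keep $O(\log n)$ terms. Working with $u$ makes the density positive. Lemma A.1 shows that the gradients of these terms decay geometrically in operator norm, and this needs only that $d/n$ be small. A formal completeness argument then shows that $y$ has the source law. Appendix B gives the proof.

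### 4.2 Linear images of a covariance matrix

**Proposition 4.2 (Linear images).** Fix $\varepsilon\in(0,1)$ and $a,\vartheta,C_1>0$. There is $\delta>0$ such that the following holds for all large $N$ and all $d,d'\le\delta N$. Let $\Phi:\mathbb S_d\to\mathbb S_{d'}$ be a known linear map with

$$
\|\Phi H\|\le C_1\|H\|,\qquad \vartheta|\Phi H|^2\le|H|^2\qquad\text{for all }H.
$$

Then $N$ independent $N(0,I+H)$ vectors can be converted in polynomial time to $\lfloor(1-\varepsilon)\vartheta N\rfloor$ independent $N(0,I+\Phi H)$ vectors, with error at most $N^{-a}$ over $\|H\|\le\delta$.

To apply this result, we first whiten the data with a small pilot sample. This removes the restriction to covariances near the identity.

## 5. Asymptotic Theory

### 5.1 Equivalence

For $\varepsilon\in(0,1)$, write $\lambda_\pm=(1\pm\varepsilon)\lambda$, $m_-=\lfloor(1-\varepsilon)rn\rfloor$ and $m_+=\lceil(1+\varepsilon)rn\rceil$.

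**Theorem 5.1 (Equivalence with discounted error-free data).** Let Assumptions 2.1 and 2.2 hold, and fix $\varepsilon\in(0,1)$ and $a>0$. There are $c>0$ and $n_0$, depending only on $\varepsilon$, $a$, $K$ and the $\sigma_k$, with the following property. If $n\ge n_0$ and $p+q\le cn$, there are polynomial-time conversions $\mathcal K_-$ and $\mathcal K_+$, which may use $\mathbf T$, such that:

1. *From measurements to error-free data.* For all $(B,\Psi)$ and all $\Sigma_\nu\in\mathcal N(\Psi)$,
$$
\mathrm{TV}\big(\mathcal K_-P_{B,\Psi,\Sigma_\nu},\ Q^{\lambda_-,m_-}_{B,\Psi}\big)\le n^{-a}.
$$
2. *From error-free data to measurements.* For all $(B,\Psi)$ there is a probability measure $\pi$ on $\mathcal N(\Psi)$ with
$$
\mathrm{TV}\Big(\mathcal K_+Q^{\lambda_+,m_+}_{B,\Psi},\ \int P_{B,\Psi,\Sigma_\nu}\,\pi(d\Sigma_\nu)\Big)\le n^{-a}.
$$

If $p+q=o(n)$, the theorem applies for every fixed $\varepsilon$, so both discount factors are exact to first order. The mixture in part 2 is over the error covariances only. The latent parameters are preserved in both directions.

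### 5.2 Consequences for inference

Let $\Theta$ be any set of pairs $(B,\Psi)$, and consider any loss with values in $[0,1]$ that depends on the action and on $(B,\Psi)$. Let $\mathcal R_W$ be the minimax risk from the measurements, with the supremum taken over $\Theta$ and $\mathcal N(\Psi)$. Let $\mathcal R(l,m)$ be the minimax risk over $\Theta$ in the benchmark.

**Corollary 5.2 (All minimax risks).** Under the conditions of Theorem 5.1, for every such $\Theta$ and loss,

$$
\mathcal R(\lambda_+,m_+)-n^{-a}\ \le\ \mathcal R_W\ \le\ \mathcal R(\lambda_-,m_-)+n^{-a}.
$$

The set $\Theta$ may impose sparsity, group structure, a graphical model or nothing at all. The loss may describe estimation, testing, selection or a confidence set. If $\mathbf T$ is random and has full rank, its law may be part of the parameter, because both conversions leave $\mathbf T$ unchanged.

The forward conversion can also return an ordinary data set. Let $\mathbf T_-$ consist of the first $m_-$ rows of $\mathbf T$.

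**Corollary 5.3 (Imputed controls).** Under the conditions of Theorem 5.1, suppose that

$$
\mathbf T_-'\mathbf T_-\preceq\lambda_-\mathbf T'\mathbf T. \tag{5}
$$

Then one can compute from the data, in polynomial time, vectors $\widetilde X_1,\dots,\widetilde X_{m_-}$ whose joint law given $\mathbf T$ is within $n^{-a}$ in total variation of that of $X_1,\dots,X_{m_-}$.

Suppose that $q$ is fixed and the $T_i$ are i.i.d., with bounded fourth moments and a second-moment matrix bounded away from singularity. Since $r<\lambda$, condition (5) then holds with probability tending to one. The first $m_-$ units keep their actual treatments and outcomes, and any procedure applied to $(T_i,\widetilde X_i)_{i\le m_-}$ has, up to $o(1)$ in total variation, the law it would have on error-free data. In model (2), for example, the classical $t$ interval for $\theta_0$ keeps its coverage and any selection rule keeps its false discovery rate. The $\widetilde X_i$ reproduce the joint law of the controls and are not estimates of the individual $X_i$.

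### 5.3 Proportionally many controls

For $p\le cn$, Theorem 5.1 still bounds the cost of measurement error by a constant factor. The exact constant $r$, however, is no longer attainable.

**Theorem 5.4 (Failure in proportional dimension).** Let Assumptions 2.1 and 2.2 hold with $q=0$ and $p/n\to\kappa\in(0,\infty)$. There are $\varepsilon>0$, parameter sets $\Theta_n$ and zero–one losses for which the minimax risk from $\lfloor(1-\varepsilon)rn\rfloor$ error-free observations tends to zero, while $\mathcal R_W$ tends to one.

The proof (Appendix D) shows that a nearly efficient conversion must return a Gram matrix close to the sample version of (1). The two matrices have different third spectral moments, and in proportional dimension the difference is too large to reconcile.

## 6. Conclusion

For conditionally Gaussian controls with $p+q=o(n)$, the worst-case effect of independent Gaussian measurement errors is summarized by two numbers. One discounts the information on the mean of the controls and the other the sample size for their covariance. The same two numbers apply to every bounded decision problem.

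Three questions remain open here. The first is the exact cost when $p/n\to\kappa>0$. The second is whether a few terms of the series already give a useful imputation at practical sample sizes. The third is whether a weaker equivalence, for a restricted class of procedures, survives with non-Gaussian data or with $p>n$.

## Appendix A. Deconvolution on the Logarithmic Scale

We use two standard bounds (Davidson and Szarek, 2001). First,

$$
\Pr(\|G\|>2\sqrt d+u)\le2e^{-u^2/4},\qquad\text{so that}\qquad(\mathbb E\|G\|^k)^{1/k}\le C\sqrt{d+k}. \tag{A.1}
$$

Second, let $\widehat\Gamma$ be the second-moment matrix of $N$ independent $N(0,\Gamma)$ vectors in $\mathbb R^d$. If $u\in(0,1)$ and $d\le cu^2N$, then

$$
\Pr(\|\widehat\Gamma-\Gamma\|>u\|\Gamma\|)\le2e^{-cu^2N}. \tag{A.2}
$$

### A.1 Formal series

Let $z=(x,w)$ be a pair of complex symmetric matrices, with $\|z\|=\max(\|x\|,\|w\|)$, and let $\mathbb B(R)=\{\|z\|\le R\}$. Extend $\langle\cdot,\cdot\rangle$ bilinearly. The gradient $\nabla$ refers to both arguments, while $\nabla_w$ and the Laplacian $\Delta$ refer to the second.

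A *potential* is a formal series $V=\sum_{j\ge1}s^jV_j$ in which $V_j$ is a real polynomial on $\mathbb S_d^2$ of degree at most $j+2$. Fix an integer $L\ge1$ and put

$$
\overline V=\sum_{j\le L}V_j,\qquad [V]_{R,\beta}=\max_{j\le L}\ \beta^j\sup_{\mathbb B(R)}\|\nabla V_j\|.
$$

For real $t$ of either sign, define a formal series $\mathcal H_tV$ by

$$
e^{n\mathcal H_tV}=e^{t\Delta/(2n)}e^{nV}=\mathbb E\exp\big\{nV\big(x,\,w+\sqrt{t/n}\,G\big)\big\}.
$$

The square root is imaginary when $t<0$. All operations are performed coefficient by coefficient in $s$. Each coefficient is a real polynomial, so no question of convergence arises. We have $\mathcal H_t\mathcal H_{t'}=\mathcal H_{t+t'}$, and $u_t=\mathcal H_tV$ satisfies

$$
\partial_tu_t=\frac1{2n}\Delta u_t+\frac12\langle\nabla_wu_t,\nabla_wu_t\rangle. \tag{A.3}
$$

**Lemma A.1 (Dimension-free bound).** The series $\mathcal H_tV$ is a potential. There is an absolute constant $c_0>0$ such that, if $[V]_{R,2\beta}\le\Lambda$ and

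$$
|t|\Lambda\le c_0R,\qquad |t|(d+L^2)\le c_0R^2n, \tag{A.4}
$$

then $[\mathcal H_tV]_{R/4,\beta}\le8\Lambda$.

*Proof. Step 1 (recursion).* Let $\xi=\sqrt{|t|/n}\,G$, and let $\zeta=1$ if $t\ge0$ and $\zeta=\mathrm i$ otherwise. Fix a point $z_0$ and a complex-linear functional $\ell$ of norm one with respect to $\|\cdot\|$. With $z=z_0+(0,\zeta\xi)$, put

$$
F(\xi)=nV(z),\qquad f(\xi)=\ell(\nabla V(z)),\qquad v(\xi)=|t|\zeta\,\nabla_wV(z).
$$

Then $\ell(\nabla\mathcal H_tV(z_0))=\mathbb E[fe^F]/\mathbb E[e^F]$.

Let $\mathsf P_\tau$ be the Ornstein–Uhlenbeck semigroup of the law of $\xi$. For a polynomial $h$ with derivative $Dh$, define

$$
\mathcal Uh=\int_0^\infty e^{-\tau}\mathsf P_\tau(Dh)\,d\tau,\qquad \mathcal Th=(\mathcal Uh)[v].
$$

The Gaussian covariance identity states that $\mathbb E[hk]-\mathbb Eh\,\mathbb Ek=(|t|/n)\,\mathbb E\{(\mathcal Uh)[\nabla k]\}$ for polynomials $h$ and $k$. Applied to the coefficients of $k=e^F$, it gives

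$$
\mathbb E[he^F]=\mathbb Eh\,\mathbb Ee^F+\mathbb E[(\mathcal Th)e^F].
$$

The operator $\mathcal T$ raises the order in $s$, so iteration yields

$$
\ell(\nabla\mathcal H_tV(z_0))=\sum_{k\ge0}\mathbb E\,\mathcal T^kf. \tag{A.5}
$$

The coefficients of $s^j$ in $f$ and $v$ have degree at most $j+1$ in $(z_0,\xi)$, and $\mathcal U$ lowers the degree by at least one. The coefficient of $s^j$ in (A.5) therefore has degree at most $j+1$. Hence $\mathcal H_tV$ is a potential.

*Step 2 (truncation).* Through order $s^L$, (A.5) involves only $V_1,\dots,V_L$ and $k\le L-1$. Discard the other terms, and let $s$ be a complex number with $|s|\le\beta$. Then $\nabla V$ is a polynomial of degree at most $L+1$, bounded by $\Lambda$ on $\mathbb B(R)$. The maximum principle on complex lines through the origin gives

$$
\|\nabla V(z)\|\le\Lambda\max(1,\|z\|/R)^{L+1}\qquad\text{for all }z. \tag{A.6}
$$

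*Step 3 (a bound for $\mathcal T$).* Let $\|D^jh(\xi)\|$ be the norm of the $j$th derivative as a multilinear map on complex symmetric matrices with the operator norm. With $R_1=R/(8e)$, define for $0\le k\le L-1$

$$
\mathsf N_k(h)=\sum_{j=0}^{L-k}\frac{R_1^j}{j!}\Big(\mathbb E\|D^jh(\xi)\|^{L/(k+1)}\Big)^{(k+1)/L}.
$$

We have $D^j\mathcal Uh=\int_0^\infty e^{-(j+1)\tau}\mathsf P_\tau D^{j+1}h\,d\tau$, and $\mathsf P_\tau$ contracts every moment norm of order at least one. Each such norm of $D^j\mathcal Uh/j!$ is therefore at most that of $D^{j+1}h/(j+1)!$. Leibniz's rule and Hölder's inequality give, for $k\le L-2$,

$$
\mathsf N_{k+1}(\mathcal Th)\le R_1^{-1}\,\mathsf N_0(v)\,\mathsf N_k(h). \tag{A.7}
$$

*Step 4 (conclusion).* Cauchy's formula on a polydisc of radius $R/(4j)$, together with $j^j\le e^jj!$, gives

$$
\|D^jh(\xi)\|\le j!\,(4e/R)^j\sup_{\|\xi'-\xi\|\le R/4}\|h(\xi')\|.
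$$

Let $z_0\in\mathbb B(R/4)$. For $h=f$, (A.6) bounds the supremum by $\Lambda\max(1,2\|\xi\|/R)^{L+1}$. For $h=v$ the bound has an extra factor $|t|$. By (A.1) and (A.4), $\mathbb E(2\|\xi\|/R)^{L(L+1)}\le1$ when $c_0$ is small. Hence

$$
\mathsf N_0(f)\le4\Lambda,\qquad \mathsf N_0(v)\le4|t|\Lambda\le R_1/2.
$$

By (A.7), $|\mathbb E\mathcal T^kf|\le4\Lambda2^{-k}$ for $k\le L-1$. The truncated sum in (A.5) is thus a polynomial in $s$ bounded by $8\Lambda$ on $|s|\le\beta$. Its $j$th coefficient is at most $8\Lambda\beta^{-j}$ in absolute value. Taking the supremum over $\ell$ and $z_0$ completes the proof. ∎

### A.2 From formal series to integrals

**Lemma A.2 (Evaluation of real integrals).** Let $t>0$, $[V]_{R,4}\le\Lambda\le1$, and let (A.4) hold with $c_0$ sufficiently small. Put $R_0=R/32$ and

$$
\eta=ntdL2^{-L}+e^{-cR^2n/t},
$$

with $c$ a small absolute constant, and suppose that $\eta$ is sufficiently small. Let $x,w_0\in\mathbb S_d$ have norm at most $R_0$, and let $\mathcal S$ be a Borel set with

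$$
\{\|w-w_0\|\le R_0/8\}\subset\mathcal S\subset\{\|w-w_0\|\le2R_0\}.
$$

For $w=w_0+\sqrt{t/n}\,G$ and $u_\tau=\mathcal H_\tau V$,

$$
\mathbb E\big[e^{n\overline V(x,w)};\,w\in\mathcal S\big]=(1+O(\eta))\,e^{n\overline u_t(x,w_0)}. \tag{A.8}
$$

Moreover, the law of $w$ tilted by $e^{n\overline V(x,w)}$ and conditioned on $\mathcal S$ is within $O(\eta)$ in total variation of the law of $\omega_t$, where

$$
d\omega_\tau=\nabla_w\overline u_{t-\tau}(x,\Pi\omega_\tau)\,d\tau+n^{-1/2}d\mathsf B_\tau,\qquad\omega_0=w_0. \tag{A.9}
$$

Here $\mathsf B$ is standard Brownian motion in $\mathbb S_d$, and $\Pi$ is the Euclidean projection onto $\{\|w-w_0\|\le4R_0\}$.

*Proof.* By Lemma A.1, $[u_\tau]_{R/4,2}\le8\Lambda$ for $0\le\tau\le t$. The truncation $\overline u_\tau$ satisfies (A.3) except for the products of terms of orders $i,j\le L$ with $i+j>L$. Since $|\langle y,y'\rangle|\le d\|y\|\|y'\|/2$, these products sum to $O(dL2^{-L})$ on $\mathbb B(R/4)$.

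Under $\Pr$, let $\omega_\tau=w_0+\mathsf B_\tau/\sqrt n$. Let $\mathbb Q$ be the law of (A.9), and let $\mathcal A$ be the event that the path stays within $4R_0$ of $w_0$. On $\mathcal A$, Itô's formula gives

$$
n\overline V(x,\omega_t)-n\overline u_t(x,w_0)=\sqrt n\int_0^t\langle\nabla_w\overline u_{t-\tau},d\mathsf B_\tau\rangle-\frac n2\int_0^t|\nabla_w\overline u_{t-\tau}|^2d\tau+O(\eta).
$$

The drift in (A.9) is bounded, so Girsanov's theorem identifies the right side with $\log(d\mathbb Q/d\Pr)+O(\eta)$.

Under $\Pr$, the path given $\omega_t\in\mathcal S$ is a segment within $2R_0$ of $w_0$ plus an independent Brownian bridge. Lévy's maximal inequality and (A.1) give $\Pr(\mathcal A\mid\omega_t)=1-O(\eta)$. For every Borel $\mathcal S'\subset\mathcal S$ it follows that

$$
\mathbb E\big[e^{n\overline V(x,\omega_t)};\,\omega_t\in\mathcal S'\big]=(1+O(\eta))\,e^{n\overline u_t(x,w_0)}\,\mathbb Q(\omega_t\in\mathcal S',\ \mathcal A).
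$$

Under $\mathbb Q$, the integrated drift has norm at most $8t\Lambda\le R_0/16$. The Brownian part stays below $R_0/16$ with probability $1-O(\eta)$. Hence $\mathbb Q(\omega_t\in\mathcal S,\mathcal A)=1-O(\eta)$, and both claims follow. ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Theorem 4.1

Put $b=m/n$ and $b'=1-b$. For large $n$ we have $\varepsilon\le b'\le2\varepsilon$ and $b\ge1/2$. It suffices to work with second-moment matrices. A Gaussian sample can be regenerated from its second-moment matrix by multiplying a Cholesky factor by an independent uniformly distributed orthonormal frame and rescaling.

*Step 1 (densities).* Define

$$
f(y)=\tfrac12\operatorname{tr}\{\log(I+y)-y+y^2/2\},\qquad g(y)=\tfrac12\operatorname{tr}\log(I+y).
$$

Let $I+y$ be a Wishart matrix with $k$ degrees of freedom and scale $\Sigma$, divided by $k$. With $N=I-\Sigma^{-1}$, the log density of $y$ is

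$$
-\frac k2|y-N|^2+k\{f(y)+f(-N)\}-(d+1)g(y)
$$

plus a constant free of $y$ and $N$. In both parts of the theorem, the source and target densities therefore have the form

$$
\mathsf p_M(y)\propto e^{-n|y-M|^2/2+n\phi(y)-n\psi(M)},\qquad \mathsf q_M(x)\propto e^{-nb|x-M|^2/2+n\chi(x,M)}, \tag{B.1}
$$

with normalizing constants free of $M$. In part 1, take $M=I-(I+H)^{-1}$ and

$$
\phi=f-\tfrac{d+1}n\,g,\qquad\psi(M)=-f(-M),\qquad\chi=\tfrac b2\big\{|x-M|^2-|x-M(I-M)^{-1}|^2\big\}.
$$

In part 2, take $M=H$, $\phi=\psi=0$ and, with $N=M(I+M)^{-1}$,

$$
\chi=\tfrac b2\big\{|x-M|^2-|x-N|^2\big\}+b\{f(x)+f(-N)\}-\tfrac{d+1}n\,g(x).
$$

*Step 2 (series).* Each of $\phi,\psi,\chi$ has the form $F(z)+\frac{d+1}n\widetilde F(z)$, where $F$ vanishes to third order at zero and $\widetilde F(0)=0$. Both $F$ and $\widetilde F$ are traces of absolutely convergent power series in the matrix arguments. On $\mathbb B(1/4)$ their gradients are bounded in operator norm by an absolute constant. We associate with each function the potential

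$$
s^{-2}F(sz)+\tfrac{d+1}n\widetilde F(sz)
$$

and denote it by the same letter. For $R\le1/32$, Cauchy's estimate bounds the gradient of its $j$th coefficient on $\mathbb B(R)$ by

$$
C(4R)^{j+1}+C(d/n)(4R)^{j-1}\le C(R^2+d/n)\,8^{-j}\qquad\text{for all }j\ge1. \tag{B.2}
$$

The coefficients vanish at zero. On $\mathbb B(R)$, the truncations $\overline\phi$ and $\overline\chi$ therefore differ from the functions in (B.1) by $O(d\,8^{-L})$.

For small real $s>0$, these potentials give in (B.1) the exact densities of rescaled experiments. The sample sizes are divided by $s^2$, the parameter is $sM$, and the observation is divided by $s$. The normalizing constants are again free of $M$.

Hold $n$, $d$ and $M$ fixed and let $s\downarrow0$. The unnormalized densities are log-concave and converge locally uniformly to a Gaussian function, so they have uniformly exponential tails. Where the observation has norm at most $s^{-1/4}$, Taylor's formula in $s$ has a remainder bounded by the corresponding power of $s$ times a polynomial times that Gaussian function. The integrals can thus be expanded term by term to every order. This gives the formal identities

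$$
\mathbb E\,e^{n\phi(M+G/\sqrt n)}=c_1(s)\,e^{n\psi(M)},\qquad\mathbb E\,e^{n\chi(M+G/\sqrt{nb},\,M)}=c_2(s), \tag{B.3}
$$

where $c_1$ and $c_2$ are scalar series with constant term one that do not depend on $M$.

*Step 3 (the tilt).* Define

$$
U(x,w)=\chi(x,w)+\psi(w),\qquad u=\mathcal H_{-1/b'}U.
$$

Introduce the coordinates $y=bx+b'w$ and $v=x-w$, so that $x=y+b'v$ and $w=y-bv$. They satisfy

$$
b|x-M|^2+b'|w-M|^2=|y-M|^2+bb'|v|^2. \tag{B.4}
$$

Let $u^*(y,v)=u(y+b'v,\,y-bv)$ and $\phi^*(y)=(\mathcal H_{1/(bb')}u^*)(y,0)$.

We claim that $\phi^*-\phi$ is a scalar series. Let $x=M+G_1/\sqrt{nb}$ and $w=M+G_2/\sqrt{nb'}$ with independent $G_1,G_2$, and compute the formal series $\mathbb E\,e^{nu(x,w)}$ in two ways. Integrating $w$ first and using $\mathcal H_{1/b'}u=U$ and (B.3) gives $c_2(s)e^{n\psi(M)}$. By (B.4), integrating $v$ first gives $\mathbb E\,e^{n\phi^*(M+G/\sqrt n)}$. The first identity in (B.3) now shows that $e^{n\phi^*}$ and $(c_2/c_1)e^{n\phi}$ have the same Gaussian convolution. This convolution is injective on polynomials, which proves the claim.

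Choose $R=c'\varepsilon$ with $c'$ small, then the constant in $\delta=c\varepsilon^3$ small, and put $L=\lceil(a+4)\log_2n\rceil$. By (B.2), $[U]_{R,8}\le\Lambda:=CR^2$. All times used below are at most $2/\varepsilon$ in absolute value. For large $n$, condition (A.4) therefore holds even with $(R/8,16\Lambda)$ in place of $(R,\Lambda)$. Lemma A.1 and the chain rule give

$$
[u]_{R/4,4}\le8\Lambda,\qquad[u^*]_{R/8,4}\le16\Lambda.
$$

Lemma A.2 thus applies to both $u$ and $u^*$, with radius $R/8$, with $R_0=R/256$ and with $\eta=O(n^{-a-1})$. By the choice of $\delta$, $\|M\|\le R_0/8$. By (A.1) and (A.2), both laws in (B.1) give probability $1-O(n^{-a-1})$ to the ball of radius $R_0/4$. In the rest of the proof we write $\eta=n^{-a-1}$.

*Step 4 (the marginals).* Let $\mu_M$ be the probability measure on $\{\|x\|\le R_0,\ \|w\|\le R_0\}\subset\mathbb S_d^2$ with density proportional to

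$$
\exp\Big\{-\frac{nb}2|x-M|^2-\frac{nb'}2|w-M|^2+n\overline u(x,w)\Big\}.
$$

By (B.4), the conditional law of $v$ given $y$ does not depend on $M$. The conversion draws $v$ from this law and returns $x=y+b'v$. It returns zero if $y$ is outside the support. It maps the $y$-marginal of $\mu_M$ exactly to the $x$-marginal, so it remains to identify the two marginals.

For $\|x\|\le R_0$, apply (A.8) to $u$ with $t=1/b'$, $w_0=M$ and $\mathcal S=\{\|w\|\le R_0\}$. The $x$-marginal is proportional to

$$
(1+O(\eta))\exp\{-nb|x-M|^2/2+n\overline U(x,M)\},
$$

and hence to $(1+O(\eta))\,\mathsf q_M(x)$. It is therefore within $O(\eta)$ of the target law.

A second application of (A.8), with $\mathcal S=\{\|w-M\|\le R_0/8\}$, shows that this set has conditional probability $1-O(\eta)$ given $x$. Thus $x$, $w$ and $y$ all have norm at most $R_0/4$ with $\mu_M$-probability $1-O(\eta)$.

For $\|y\|\le R_0/4$, the set of admissible $v$ contains the ball of radius $R_0/2$ and lies in the ball of radius $2R_0$. Apply (A.8) to $u^*$ with $t=1/(bb')$ and $w_0=0$. On $\{\|y\|\le R_0/4\}$, the $y$-marginal is proportional to

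$$
(1+O(\eta))\exp\{-n|y-M|^2/2+n\overline{\phi^*}(y)\}.
$$

By Step 3 this is proportional to $(1+O(\eta))\,\mathsf p_M(y)$. Both laws give this ball probability $1-O(\eta)$, so they are within $O(\eta)$ of each other. The conversion therefore has error $O(\eta)$.

*Step 5 (computation).* By Lemma A.2, for $\|y\|\le R_0/4$ we may draw $v$ by running (A.9) for $u^*$, at a further cost $O(\eta)$. By Cauchy's estimates and (A.3), the drift is bounded and Lipschitz in time and space, with constants $n^{O(1)}$. Girsanov's theorem and Pinsker's inequality then bound the total variation error of an Euler scheme with step $h$ by $n^{O(1)}\sqrt h$. Polynomially many steps therefore suffice. The projection $\Pi$ need not be computed: we abort if the path leaves its ball, which has probability $O(\eta)$.

It remains to compute the drift. A *trace monomial* is a product of traces of words in the two matrix arguments. There are at most $4^k$ such monomials of degree $k$, and hence $n^{O(1)}$ of degree at most $L+2$. The coefficients of $U$ are explicit combinations of them.

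Linear substitutions, $\Delta$ and the pairing $\langle\nabla_w\cdot,\nabla_w\cdot\rangle$ map trace monomials to explicit combinations of trace monomials. For the last two operations this follows from

$$
\mathbb E\operatorname{tr}(EGFG)=\operatorname{tr}E\operatorname{tr}F+\operatorname{tr}(EF'),\qquad\mathbb E[\operatorname{tr}(EG)\operatorname{tr}(FG)]=\operatorname{tr}(EF)+\operatorname{tr}(EF'),
$$

because the transpose of a word is the reversed word. Both operations lower the total degree by two.

By (A.3), the coefficients $u_{t,j}$ of $\mathcal H_tV$ satisfy

$$
u_{t,j}=e^{t\Delta/(2n)}V_j+\frac12\sum_{i=1}^{j-1}\int_0^te^{(t-\tau)\Delta/(2n)}\langle\nabla_wu_{\tau,i},\nabla_wu_{\tau,j-i}\rangle\,d\tau.
$$

Only monomials of degree at most $j+2$ occur, and the exponentials are finite sums. The dependence on $t$ is polynomial of degree at most $3j/2$, because the coefficient of $s^j$ in $e^{nV}$ has degree at most $3j$. The first $L$ coefficients of $u$, $u^*$ and $\mathcal H_\tau u^*$ can thus be computed, and their gradients evaluated, in $n^{O(1)}$ operations. The total error is $O(n^{-a-1})$, which is at most $n^{-a}$ for large $n$. ∎

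### B.2 Proof of Proposition 4.2

Let $N_1=\lfloor(1-\varepsilon/5)N\rfloor$ and $N_2=\lfloor\vartheta N_1\rfloor$. Convert the sample to $H+G/\sqrt{N_1}$ by part 1 of Theorem 4.1, and apply $\Phi$. The noise now has covariance operator $\Phi\Phi^*/N_1\preceq\mathrm{Id}/N_2$. Add independent Gaussian noise whose covariance is the difference. The result has the law of $\Phi H+G/\sqrt{N_2}$ in $\mathbb S_{d'}$.

Part 2 of Theorem 4.1 returns $\lfloor(1-\varepsilon/5)N_2\rfloor$ vectors, which is enough for large $N$. Both applications are valid when $\delta$ is small. Using the exponent $a+1$ in each gives the stated error. ∎

## Appendix C. Proofs of the Equivalence Results

For $F\in\mathbb S_K$ and $\Gamma\in\mathbb S_{Kp}$ with $p\times p$ blocks $\Gamma_{kh}$, put $\Phi_F(\Gamma)=\sum_{k,h}F_{kh}\Gamma_{kh}$. The adjoint of $\Phi_F$ is $H\mapsto F\otimes H$, and

$$
|F\otimes H|^2=\operatorname{tr}(F^2)\,|H|^2. \tag{C.1}
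$$

Both maps therefore have squared Euclidean operator norm $\operatorname{tr}(F^2)$. Both are also bounded for $\|\cdot\|$, by constants that depend only on $F$.

### C.1 Proof of Lemma 3.2

The objective in (4) is strictly convex, so $J$ is unique and continuous in $A$. The first-order condition says that the off-diagonal entries of $AJA$ are equal. Their common value is $\operatorname{tr}(JAJA)=1/r$, because $J$ has zero diagonal and entries that sum to one.

By the Cauchy–Schwarz inequality,

$$
1=\operatorname{tr}\big\{(A^{1/2}JA^{1/2})(A^{-1/2}\mathbf 1\mathbf 1'A^{-1/2})\big\}\le r^{-1/2}\lambda.
$$

Also $\lambda=S/(1+S)<1$, where $S=\sum_k\sigma_k^{-2}$.

For $K=2$ we have $J_{12}=1/2$, so $1/r=(1+A_{11}A_{22})/2$, with $A_{kk}=1/\rho_k$. For equal $\sigma_k$, symmetry gives $J=(\mathbf 1\mathbf 1'-I)/\{K(K-1)\}$. Then $JA$ has the eigenvalue $1/\lambda$ once and the eigenvalue $-(1-\lambda)/\{\lambda(K-1)\}$ with multiplicity $K-1$. Summing their squares gives the last formula. ∎

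### C.2 Proof of Theorem 5.1

Rotate the $n$ units by an orthogonal matrix whose first $q$ rows span the column space of $\mathbf T$. The measurements become independent vectors with laws

$$
N(\mathbf 1\otimes\mu_j,\Gamma),\quad j=1,\dots,q,\qquad\text{and}\qquad N(0,\Gamma)\quad(n-q\text{ times}).
$$

Here $(\mu_1,\dots,\mu_q)$ equals $B$ times a known invertible matrix. Multiplying $\widehat B$ by the same matrix turns the benchmark into independent vectors $N(\mu_j,\Psi/l)$, $j\le q$, together with $m$ vectors $N(0,\Psi)$.

Choose constants in the following order, each small relative to the preceding ones: $\varepsilon_1$ given $\varepsilon$, then $\delta_1$, then $c$. In both directions, split the centered vectors into a pilot part and an auxiliary part, each of size $\lceil\varepsilon_1n\rceil$, and a main part. We condition on the pilot and apply Proposition 4.2 with tolerance $\varepsilon_1$ and exponent $a+1$. Matrix square roots may be replaced by Cholesky factors throughout.

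**Part 1.**

*Pilot.* By (3), $\Psi=\Phi_J(\Gamma)$. Let $\widehat\Gamma$ be the pilot second-moment matrix and $\widehat\Psi=\Phi_J(\widehat\Gamma)$. In coordinates where $\Psi=I$ we have $\|\Gamma\|\le\|A\|$. By (A.2), $\widehat\Gamma-\Gamma$ and $\widehat\Psi-I$ then have norm at most $\delta_1$, except with exponentially small probability. On this event, change coordinates so that $\widehat\Psi=I$. The change is known and is undone at the end. In the new coordinates,

$$
\|\Gamma-\widehat\Gamma\|\le C\delta_1,\qquad\|\Psi-I\|\le C\delta_1,\qquad\widehat\Gamma\preceq(1+\varepsilon_1)A\otimes I.
$$

To each remaining centered vector add independent Gaussian noise with covariance $(1+\varepsilon_1)A\otimes I-\widehat\Gamma$. Then multiply by $(1+\varepsilon_1)^{-1/2}A^{-1/2}\otimes I$. The resulting covariance is $I+H$, where

$$
H=(1+\varepsilon_1)^{-1}(A^{-1/2}\otimes I)(\Gamma-\widehat\Gamma)(A^{-1/2}\otimes I),\qquad\|H\|\le C\delta_1.
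$$

*Residual vectors.* We have

$$
\Psi=I+\Phi_J(\Gamma-\widehat\Gamma)=I+(1+\varepsilon_1)\,\Phi_{A^{1/2}JA^{1/2}}(H).
$$

By (C.1) and (4), Proposition 4.2 applies to the main part with $\vartheta=r/(1+\varepsilon_1)^2$. For small $\varepsilon_1$ and $c$, it returns at least $m_-$ independent $N(0,\Psi)$ vectors.

*Mean vectors.* Let $\alpha=A^{-1}\mathbf 1/\lambda$, so that $\alpha'\mathbf 1=1$ and $\alpha'A\alpha=1/\lambda$. Averaging the blocks of the $j$th noncentered vector with weights $\alpha$ gives a vector with law $N(\mu_j,\Phi_{\alpha\alpha'}(\Gamma))$. To reach $N(\mu_j,\Psi/\lambda_-)$, we must add noise with the unknown covariance

$$
\Omega=\Psi/\lambda_--\Phi_{\alpha\alpha'}(\Gamma)=\Phi_F(\Gamma),\qquad F=J/\lambda_--\alpha\alpha'.
$$

By (3), $\Omega\succeq(\lambda_-^{-1}-\lambda^{-1})\Psi\succeq\varepsilon\Psi$. The known matrix $\widehat\Omega=\Phi_F(\widehat\Gamma)$ therefore satisfies $\widehat\Omega\succeq(\varepsilon/2)I$. The matrix $\widehat\Omega^{-1/2}\Omega\widehat\Omega^{-1/2}-I$ is a known linear function of $H$. This function is bounded in both norms by constants that do not depend on $\delta_1$ or $c$.

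Proposition 4.2 converts the auxiliary part to a number of $N(0,\Omega)$ vectors proportional to $n$. This number exceeds $q$ when $c$ is small. Adding these vectors to the averages completes the conversion. The main and auxiliary parts are independent of each other and of the noncentered vectors, so the errors add.

**Part 2.**

*Pilot.* Whiten by the pilot second-moment matrix. By (A.2), except with exponentially small probability, $\Psi=I+H$ with $\|H\|\le\delta_1$ in the new coordinates.

Let $A_1$, $J_1$, $r_1$ and $\lambda_1$ be defined by (3) and (4) with $(1-\varepsilon_1)\sigma_k^2$ in place of $\sigma_k^2$. By continuity, $r_1\le(1+\varepsilon/2)r$ and $\lambda_1<\lambda_+$ for small $\varepsilon_1$. Put

$$
\dot A=r_1A_1J_1A_1,\qquad\Gamma=A_1\otimes I+\dot A\otimes H.
$$

By Lemma 3.2, every off-diagonal block of $\Gamma$ equals $\Psi$. Thus $\Gamma$ has the form (3), with

$$
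\Sigma_{\nu,k}=(1-\varepsilon_1)\sigma_k^2I+(\dot A_{kk}-1)H.
$$

For small $\delta_1$ these matrices lie between $0$ and $\sigma_k^2\Psi$.

*Centered vectors.* After whitening by $A_1^{-1/2}\otimes I$, the matrix $\Gamma$ becomes $I+F\otimes H$ with $F=r_1A_1^{1/2}J_1A_1^{1/2}$ and $\operatorname{tr}(F^2)=r_1$. Proposition 4.2 applies to the main part with $\vartheta=1/r_1$. It returns

$$
\big\lfloor(1-\varepsilon_1)(m_+-2\lceil\varepsilon_1n\rceil)/r_1\big\rfloor\ge n
$$

independent $N(0,\Gamma)$ vectors, of which we keep $n-q$.

*Mean vectors.* Stack $K$ copies of the $j$th benchmark vector. The result has law $N(\mathbf 1\otimes\mu_j,\ \mathbf 1\mathbf 1'\otimes\Psi/\lambda_+)$. The missing covariance is

$$
(A_1-\mathbf 1\mathbf 1'/\lambda_+)\otimes I+(\dot A-\mathbf 1\mathbf 1'/\lambda_+)\otimes H.
$$

The first term is positive definite because $\mathbf 1'A_1^{-1}\mathbf 1=\lambda_1<\lambda_+$. After whitening by this term, Proposition 4.2 converts the auxiliary part to the $q$ noise vectors required.

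Undo the whitening and the rotation of the units. Given a good pilot, the output is within $O(n^{-a-1})$ of $P_{B,\Psi,\Sigma_\nu}$, where $\Sigma_\nu\in\mathcal N(\Psi)$ depends on the pilot and on $\Psi$. Take $\pi$ to be the law of $\Sigma_\nu$ given that the pilot is good. ∎

### C.3 Proofs of the corollaries

*Proof of Corollary 5.2.* Compose a rule for the benchmark $(\lambda_-,m_-)$ with $\mathcal K_-$. Its risk changes by at most $n^{-a}$ at every $(B,\Psi,\Sigma_\nu)$, which gives the upper bound. Compose a rule for the measurements with $\mathcal K_+$. Its risk at $(B,\Psi)$ is at most $n^{-a}$ plus a $\pi$-average of the original risks. That average is at most their supremum over $\mathcal N(\Psi)$, which gives the lower bound. ∎

*Proof of Corollary 5.3.* Let $(\widehat B,E_1,\dots,E_{m_-})$ be the output of $\mathcal K_-$, and let $\mathbf E$ have rows $E_i'$. By (5), the matrix $\mathbf P=\mathbf T_-(\lambda_-\mathbf T'\mathbf T)^{-1}\mathbf T_-'$ satisfies $\mathbf P\preceq I$. Let the $\widetilde X_i'$ be the rows of

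$$
\mathbf T_-\widehat B'+(I-\mathbf P)^{1/2}\mathbf E.
$$

Under the benchmark law these vectors are jointly Gaussian with means $BT_i$. The covariance of $\widetilde X_i$ and $\widetilde X_j$ is $\{\mathbf P+(I-\mathbf P)\}_{ij}\Psi$, which equals $\Psi$ for $i=j$ and zero otherwise. Theorem 5.1 gives the error bound. ∎

## Appendix D. Proof of Theorem 5.4

Write $\overline{\operatorname{tr}}=p^{-1}\operatorname{tr}$ and $\gamma=\kappa/r$. Let $\varepsilon$ be small and fixed. The constants in terms $O(\varepsilon)$ depend only on $\kappa$, $K$ and the $\sigma_k$.

We use the following consequence of the Marchenko–Pastur law and the standard bound on the largest eigenvalue. If $S$ is the second-moment matrix of $N$ standard Gaussian vectors in $\mathbb R^p$ and $p/N\to\gamma'$, then with probability tending to one $\|S\|$ is bounded by a constant, and

$$
\overline{\operatorname{tr}}(S-I)^2\to\gamma',\qquad\overline{\operatorname{tr}}(S-I)^3\to\gamma'^2\qquad\text{in probability}. \tag{D.1}
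$$

*Step 1 (the decision problem).* Let

$$
\Theta_n=\{\Psi=I+H:\ \|H\|\le3\varepsilon,\ \overline{\operatorname{tr}}H^2\ge(1-\varepsilon/2)\varepsilon^2\}.
$$

An action is a matrix $Q\in\mathbb S_p$. Its loss is zero if

$$
\|Q\|\le C_0,\qquad|\overline{\operatorname{tr}}Q^2-\gamma|+|\overline{\operatorname{tr}}Q^3-\gamma^2|\le C_0\varepsilon,\qquad\overline{\operatorname{tr}}(QH)\ge(1-\varepsilon)\varepsilon^2, \tag{D.2}
$$

and one otherwise.

With $m_-$ error-free observations, let $Q$ be their second-moment matrix minus $I$. With probability tending to one it is within $O(\varepsilon)$ in operator norm of its whitened version, for which $\gamma'=\gamma/(1-\varepsilon)$. By (D.1), the first two conditions hold with probability tending to one, for a constant $C_0$ free of $\varepsilon$. The variable $\overline{\operatorname{tr}}(QH)$ has mean $\overline{\operatorname{tr}}H^2$ and variance $O(1/(np))$. The error-free risk therefore tends to zero uniformly over $\Theta_n$.

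*Step 2 (a prior).* Let $\varsigma(H)=\min\{1,(4-\|H\|/\varepsilon)_+\}$. Give $H$ the density proportional to $\varsigma(H)^2\exp\{-p|H|^2/(2\varepsilon^2)\}$. By (A.1), this law is within $o(1)$ in total variation of that of $\varepsilon G/\sqrt p$. It gives $\Theta_n$ probability tending to one, and $\mathbb E\,\varsigma^{-2}=O(1)$.

With $\dot A=rAJA$, put

$$
\Gamma=(A-C_1\varepsilon I)\otimes I+\dot A\otimes H.
$$

By Lemma 3.2, for a large constant $C_1$ and small $\varepsilon$, this matrix has the form (3) with $\Psi=I+H$ and $\Sigma_\nu\in\mathcal N(\Psi)$. Also $\|\Gamma-A\otimes I\|=O(\varepsilon)$. It suffices to show that, under this prior, every rule based on the measurements satisfies (D.2) with probability tending to zero. We may assume that $\|Q\|\le C_0$ always.

*Step 3 (integration by parts).* Let $\widehat\Gamma$ be the second-moment matrix of the stacked measurements. The posterior density of $H$ is proportional to $\varsigma^2e^{\ell}$, where

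$$
\ell(H)=-\frac{p|H|^2}{2\varepsilon^2}-\frac n2\big\{\log\det\Gamma+\operatorname{tr}(\Gamma^{-1}\widehat\Gamma)\big\}.
$$

Given the data and the randomization, $Q$ is fixed. Let $\partial$ denote differentiation in $H$ in the direction $Q$. As in the proof of the van Trees inequality, the integral of $\partial(\varsigma^2e^\ell\partial\ell)$ vanishes. Hence

$$
\mathbb E(\partial\ell)^2=-\mathbb E\,\partial^2\ell-2\,\mathbb E[\partial\ell\,\partial\varsigma/\varsigma],\qquad\text{so}\qquad\mathbb E(\partial\ell)^2\le2\,\mathbb E|\partial^2\ell|+4\,\mathbb E(\partial\varsigma/\varsigma)^2.
$$

Here $|\partial\varsigma|\le C_0/\varepsilon$ and $|\partial^2\ell|\le Cp^2/\varepsilon^2+Cnp(1+\|\widehat\Gamma\|)$. Since $\mathbb E\|\widehat\Gamma\|=O(1)$, it follows that $\partial\ell/p^2\to0$ in probability.

Let $S_0=\Gamma^{-1/2}\widehat\Gamma\Gamma^{-1/2}$, the second-moment matrix of $n$ standard Gaussian vectors in $\mathbb R^{Kp}$. Direct differentiation gives

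$$
\frac{2\,\partial\ell}{p^2}=-\frac{\overline{\operatorname{tr}}(QH)}{\varepsilon^2}+\frac n{p^2}\operatorname{tr}\big\{\Gamma^{-1/2}(\dot A\otimes Q)\Gamma^{-1/2}(S_0-I)\big\}.
$$

With probability tending to one, replacing $\Gamma^{-1/2}$ by $A^{-1/2}\otimes I$ changes the last term by $O(\varepsilon)$. With $Z=\Phi_{A^{1/2}JA^{1/2}}(S_0-I)$, we obtain

$$
\overline{\operatorname{tr}}(QZ)=\gamma\,\varepsilon^{-2}\,\overline{\operatorname{tr}}(QH)+O(\varepsilon)+o_P(1). \tag{D.3}
$$

*Step 4 (third moments).* Let $a_1,\dots,a_K$ be the eigenvalues of $A^{1/2}JA^{1/2}$, so that $\sum_ka_k^2=1/r$. Diagonalizing this matrix gives $Z=\sum_ka_k(S_k-I)$, where the $S_k$ are independent second-moment matrices of $n$ standard Gaussian vectors in $\mathbb R^p$.

Every mixed term in $\overline{\operatorname{tr}}Z^2$ or $\overline{\operatorname{tr}}Z^3$ contains some factor $S_k-I$ exactly once. Given the other factors, such a term has mean zero and variance $O_P(1/(np))$. By (D.1),

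$$
\overline{\operatorname{tr}}Z^2\to\kappa\sum_ka_k^2=\gamma,\qquad\overline{\operatorname{tr}}Z^3\to\kappa^2\sum_ka_k^3\le\kappa^2r^{-3/2}=\sqrt r\,\gamma^2.
$$

Outside an event of probability tending to zero, (D.2) and (D.3) imply

$$
\overline{\operatorname{tr}}(Q-Z)^2=\overline{\operatorname{tr}}Q^2+\overline{\operatorname{tr}}Z^2-2\,\overline{\operatorname{tr}}(QZ)\le C\varepsilon.
$$

Both matrices have bounded operator norm, so $|\overline{\operatorname{tr}}Q^3-\overline{\operatorname{tr}}Z^3|\le C\sqrt\varepsilon$. Together with (D.2), this forces $(1-\sqrt r)\gamma^2\le C\sqrt\varepsilon$. Since $r<1$, the inequality is false for small $\varepsilon$. Hence (D.2) holds with probability tending to zero, and $\mathcal R_W\to1$. ∎
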